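# Sorted Laplace noise is asymptotically optimal among log-concave mechanisms for every symmetric sensitivity norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinterbo (2022) proposed reducing the error of a private query by fitting a log-concave noise distribution to its dimension. The multidimensional results were later withdrawn. We determine how much such fitting can achieve when sensitivity is measured in a norm invariant under permutations and sign changes, such as any $\ell_p$ norm. Every log-concave noise in $\mathbb R^n$ can be replaced by *sorted Laplace* noise at the cost of a factor $\min\{6,1+O(n^{-1/2})\}$ in mean squared error. One replacement serves all such norms and all $(\epsilon,\delta)$: it keeps $\epsilon$ and changes $\delta$ to $\frac{e^\epsilon-1}{\epsilon}\log\frac1{1-\delta}$. At unchanged $(\epsilon,\delta)$, the family is optimal up to $1+o(1)$ among log-concave noises when $n\to\infty$, $\delta\to0$ and $\epsilon$ is bounded, and among all additive noises when also $\epsilon\to0$. In the limit $(\epsilon,\delta)\to0$, the largest gain from fitting is exactly a factor 6 over independent Laplace noise. Over the best single scale family it tends, as $n\to\infty$, to an explicit constant, numerically about 1.74.

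## 1 INTRODUCTION

Those who collect personal data are expected both to publish what the data show and to protect the people in them. Differential privacy (Dwork et al., 2006) makes the second demand precise. For numerical queries it is usually met by adding random noise, which leaves two things to choose: the shape of the noise and its scale.

Balle and Wang (2018) found the smallest private scale for Gaussian noise. Vinterbo (2022) did the same for every symmetric log-concave density on the line, and proposed choosing the shape according to the dimension of the query. His experiments indicated gains over Laplace and Gaussian noise that grow with the dimension. They depended on his Lemma 8 and Theorem 9, which the current version of that paper withdraws.

The questions behind the proposal remain. Which log-concave shapes are worth searching over, and how much can the search gain? We answer both in high dimension, for all sensitivity norms that treat coordinates and signs alike. The competing noise may have dependent coordinates and need not be symmetric.

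Earlier work is compared with ours in Section 5.

### 1.1 Summary of findings

Define $\kappa_n\le 6$ by
$$1/\kappa_n:=\max\{1/6,\;1-13/\sqrt n\}.$$
For data-independent additive noise and the norms just described, our main findings are the following.

- **Theorem 4** replaces any log-concave noise by a sorted Laplace noise with at most $\kappa_n$ times its mean squared error. The replacement inherits every $(\epsilon,\delta)$ guarantee of the original, with $\delta$ changed to $\frac{e^\epsilon-1}{\epsilon}\log\frac1{1-\delta}$.
- **Theorem 5** shows that a convex program in $n$ variables gives the least error of log-concave noise up to $1+o(1)$, as $n\to\infty$ and $\delta\to0$ with $\epsilon$ bounded. No relation between $n$ and $\delta$ is assumed, and the norm may vary freely. If also $\epsilon\to0$, log-concavity is not needed.
- **Theorems 6 and 7** give the worst-case cost of keeping one shape and changing only its scale, in the limit $(\epsilon,\delta)\to0$. For independent Laplace noise it is exactly 6 in every dimension. For every shape it is at least a constant $C^*\approx1.74$, and an explicit sorted Laplace noise attains $C^*+O(n^{-1/2})$.

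The main ingredient is Lemma 2. It is an inequality of Cramér–Rao type in which the expected order statistics of the score take the place of the Fisher information.

## 2 PRELIMINARIES

For $x\in\mathbb R^n$, let $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ be the sorted absolute values of its coordinates, and put $|x|_{(n+1)}:=0$. Let $\mathcal G$ be the group of signed permutation matrices. A *noise* is a random vector $X$ for which $\operatorname{MSE}(X):=n^{-1}\mathrm E\|X\|_2^2$ is positive and finite. It is *log-concave* if it has a log-concave density.

### 2.1 Sorted Laplace densities

A *weight vector* is a nonzero $w$ with $w_1\ge\dots\ge w_n\ge0$. We write $H_k:=w_1+\dots+w_k$. The *sorted Laplace noise* $Z_w$ has density proportional to
$$\exp\Big(-\sum_j w_j|x|_{(j)}\Big).$$
The sum in the exponent is a norm, because
$$\sum_j w_j|x|_{(j)}=\max_{U\in\mathcal G}\langle Uw,x\rangle=\sum_kH_k\big(|x|_{(k)}-|x|_{(k+1)}\big).\tag{1}$$
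Thus $Z_w$ is symmetric and log-concave. Equal weights give independent Laplace noise, and $w=(1,0,\dots,0)$ gives the density proportional to $e^{-\|x\|_\infty}$.

By (1), the gaps $|Z_w|_{(k)}-|Z_w|_{(k+1)}$ are independent exponential variables with rates $H_k$. One can therefore sample $Z_w$ in $O(n)$ operations: draw the gaps, form cumulative sums, and apply a random signed permutation. The same representation gives
$$M(w):=\operatorname{MSE}(Z_w)=\frac2n\sum_{k\le l}\frac{k}{H_kH_l},\tag{2}$$
which is convex in $w$.

### 2.2 Differential privacy

A *symmetric ball* $K$ is the unit ball of a $\mathcal G$-invariant norm. We normalize the sensitivity to 1. Privacy parameters satisfy $\epsilon\ge0$, $0\le\delta<1$ and $\epsilon+\delta>0$.

**Definition 1.** A noise $X$ is *$(\epsilon,\delta)$-private for $K$* if, for all $v\in K$ and all Borel sets $A$,
$$\Pr(X+v\in A)\le e^\epsilon\Pr(X\in A)+\delta.\tag{3}$$

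Equivalently, $q(d)+X$ is $(\epsilon,\delta)$-differentially private for every query $q$ whose values on neighboring databases differ by an element of $K$.

Given $K,\epsilon,\delta$, let $\mathrm{OPT}$ be the infimum of the MSE over private noises, and $\mathrm{OPT}_{\rm lc}$ the infimum over private log-concave noises. Put
$$\lambda_\epsilon:=\frac{e^\epsilon-1}{\epsilon}\in[1,e^\epsilon],\qquad \delta_-:=\frac\delta{\lambda_\epsilon},\qquad\delta_+:=\log\frac1{1-\delta},$$
with $\lambda_0:=1$.

## 3 THE BEST TAILORED NOISE

### 3.1 A condition for vector-valued mechanisms

A *test function* is a smooth $g:\mathbb R^n\to[0,1]$ with bounded derivatives of every order. Define
$$\gamma_X(\epsilon,v):=\sup_g\mathrm E\,[\partial_vg(X)-\epsilon g(X)].$$
This is an infinitesimal version of the smallest $\delta$ in (3). The following tool relates the two.

**Lemma 1.** Fix $v\in\mathbb R^n$.

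(a) If $\gamma_X(\epsilon,v)\le\delta_-$, then (3) holds for all $A$.

(b) If $X$ is log-concave and (3) holds for all $A$, then $\gamma_X(\epsilon,v)\le\delta_+$.

Call $X$ *regular* if it has a positive, locally Lipschitz density $f$ with integrable gradient. Its *score* is $S:=-\nabla\log f(X)$, and integration by parts gives
$$\gamma_X(\epsilon,v)=\mathrm E(\langle S,v\rangle-\epsilon)_+.\tag{4}$$
The score of $Z_w$ is distributed as $Uw$ with $U$ uniform on $\mathcal G$. Hence
$$\gamma_{Z_w}(\epsilon,v)=\Gamma_w(\epsilon,v):=\mathrm E(\langle Uw,v\rangle-\epsilon)_+.$$

*Remark 1.* For $n=1$, the condition $\Gamma_w(\epsilon,1)\le\delta_+$ reads $w_1\le\epsilon-2\log(1-\delta)$. This is the exact Laplace condition in Theorem 3 of Vinterbo (2022).

### 3.2 Replacing a noise by a sorted Laplace noise

We choose as weights the expected order statistics of the score. By convexity, this cannot increase the maximum of $\gamma$ over a symmetric ball. The substance is that it hardly increases the error.

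**Lemma 2.** Let $X$ be a regular noise with score $S$, and let $w_j:=\mathrm E|S|_{(j)}$. Then

(a) $\mathrm E\big[|X|_{(j)}-|X|_{(p+1)}\big]\ge(p-j)/H_p$ for $1\le j\le p\le n$;

(b) $\operatorname{MSE}(X)\ge(1-13/\sqrt n+6/n)\,M(w)$;

(c) $\operatorname{MSE}(X)\ge n^2/(3H_n^2)$.

Since $X=Z_w$ has error exactly $M(w)$, part (b) is asymptotically sharp for every weight vector. Smoothing removes the regularity assumption.

**Lemma 3.** For every noise $X$ there is a weight vector $w$ with $M(w)\le\kappa_n\operatorname{MSE}(X)$ such that
$$\Gamma_w(\epsilon,v)\le\max_{U\in\mathcal G}\gamma_X(\epsilon,Uv)\qquad\text{for all }\epsilon\ge0,\ v\in\mathbb R^n.\tag{5}$$
Inequality (5) also holds for the equal weights with $M(w)=6\operatorname{MSE}(X)$.

Applying Lemma 1(b), Lemma 3 and Lemma 1(a) in turn proves our first main result.

**Theorem 4.** For every log-concave noise $X$ in $\mathbb R^n$ there is a sorted Laplace noise $Z$ with
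$$\operatorname{MSE}(Z)\le\kappa_n\operatorname{MSE}(X)$$
and the following property. Whenever $X$ is $(\epsilon,\delta)$-private for a symmetric ball $K$, the noise $Z$ is $(\epsilon,\lambda_\epsilon\delta_+)$-private for $K$. The i.i.d. Laplace noise with variance $6\operatorname{MSE}(X)$ has this property too.

Pure privacy guarantees are inherited unchanged. For $\epsilon=1$ and small $\delta$, the new $\delta$ is about $1.72$ times the old one. The guarantee is vacuous if $\lambda_\epsilon\delta_+\ge1$.

### 3.3 The least mean squared error

Consider the convex program
$$P_K(\epsilon,\gamma):=\inf\{M(w):\ \Gamma_w(\epsilon,v)\le\gamma\text{ for all }v\in K\}.\tag{6}$$
By Lemma 1(a), each $w$ feasible for $P_K(\epsilon,\delta_-)$ gives an $(\epsilon,\delta)$-private noise $Z_w$. The next theorem says that these noises are nearly optimal, with no change in the privacy parameters.

**Theorem 5.** Let $K\subset\mathbb R^n$ be a symmetric ball.

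(a) For all $n,\epsilon,\delta$,
$$\kappa_n^{-1}P_K(\epsilon,\delta_+)\le\mathrm{OPT}_{\rm lc}\le P_K(\epsilon,\delta_-).$$

(b) Along any sequence of $(n,K,\epsilon,\delta)$ with $n\to\infty$, $\delta\to0$ and $\epsilon$ bounded,
$$\mathrm{OPT}_{\rm lc}=(1-o(1))\,P_K(\epsilon,\delta_-).$$

(c) For all $n,\epsilon,\delta$,
$$\mathrm{OPT}\ge\kappa_n^{-1}e^{-2\epsilon}\big(1-11\sqrt{\epsilon+\delta}\big)P_K(\epsilon,\delta_-).$$

*Remark 2.* Only extreme points of $K$ matter in (6). For $\ell_\infty$ sensitivity, the setting of Vinterbo's experiments, there is the single constraint $\mathrm E(\sum_jt_jw_j-\epsilon)_+\le\gamma$, with independent random signs $t_j$. For $\ell_1$ sensitivity it is $\sum_j(w_j-\epsilon)_+\le2n\gamma$. For $\gamma=0$ and any $K$, it says that the dual norm of $w$ is at most $\epsilon$.

*Remark 3.* The factor $\kappa_n$ in (a) cannot be lowered below $(1+1/n)(1+2/n)$, which is 6 for $n=1$. Take the $\ell_1$ ball and $\epsilon=0$. The constraint is $H_n\le2n\gamma$, so (2) gives $P_K(0,\gamma)\ge(n+1)(n+2)/(12n^2\gamma^2)$. Independent uniform noise of width $1/\delta$ is $(0,\delta)$-private and has MSE $1/(12\delta^2)$. Now let $\delta\to0$.

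## 4 THE BEST FIXED NOISE

We next compare tailored noise with a single scale family. For a noise $Y$, let
$$\rho(Y):=\inf\{\operatorname{MSE}(cY):\ c>0,\ cY\text{ is }(\epsilon,\delta)\text{-private for }K\}.$$
The largest gain that tailoring offers over this family at high privacy is
$$R(Y):=\limsup_{(\epsilon,\delta)\to(0,0)}\ \sup_{K}\ \frac{\rho(Y)}{\mathrm{OPT}},$$
where $K$ ranges over symmetric balls.

### 4.1 The Laplace mechanism

**Theorem 6.** In every dimension, i.i.d. Laplace noise $L$ has $R(L)=6$.

So at high privacy no additive noise gains an amount over properly scaled Laplace noise that grows without bound with the dimension.

### 4.2 An asymptotically optimal scale family

Let $\mathcal H$ be the set of positive, nondecreasing, concave functions on $(0,1]$. For $h\in\mathcal H$ put
$$V(h):=\int_0^1\Big(\int_y^1\frac{dx}{h(x)}\Big)^2dy=2\iint_{0<x\le y\le1}\frac{x\,dx\,dy}{h(x)h(y)},$$
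and define
$$h^*(x):=\inf_{h\in\mathcal H}h(x)\sqrt{V(h)},\qquad C^*:=V(h^*).$$
Every $h\in\mathcal H$ satisfies $h(x)\ge xh(1)$ and $V(h)\ge1/(3h(1)^2)$. Hence $h^*(x)\ge x/\sqrt3$, and $h^*\in\mathcal H$.

Replacing $h$ by a supporting line at $x$ keeps $h(x)$ and does not increase $V(h)$. The infimum may therefore be restricted to functions $y\mapsto a+by$ with $a,b>0$. Evaluating $V$ for these gives
$$h^*(x)=\inf_{\theta>0}\,(\theta+x)\sqrt{2-\theta A_\theta(A_\theta+2)},\qquad A_\theta:=\log(1+1/\theta).$$
Numerical integration gives $C^*\approx1.74$. No proof uses this value.

Let $w^*$ be the weight vector with partial sums $H_k^*=nh^*(k/n)$.

**Theorem 7.**

(a) Every noise $Y$ in every dimension has $R(Y)\ge C^*$. This remains true if $K$ is restricted to the $\ell_1$ ball and the competitors to i.i.d. log-concave noises.

(b) The sorted Laplace noise $Z_{w^*}$ satisfies
$$R(Z_{w^*})\le\kappa_n\Big(C^*+\frac{6(2+\log n)}n\Big)=C^*+O(n^{-1/2}).$$

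(c) Along the sequences of Theorem 5(b), which allow fixed $\epsilon$, we have $\rho(Z_{w^*})\le(C^*+o(1))\,\mathrm{OPT}_{\rm lc}$.

## 5 BACKGROUND AND OTHER RELATED WORKS

The closest optimality theorem is that of Wei, Bienstock and Polychroniadou (2026). For Euclidean sensitivity, fixed $\epsilon$ and fixed, sufficiently small $\delta>0$, they show that Gaussian noise is asymptotically optimal among additive noises. They leave finite-dimensional rates open. Our results cover all symmetric norms and give explicit factors in each dimension. They also allow $\delta$ to be exponentially small in $n$, or zero, where Gaussian noise is not private at all. Their theorem covers noise that is not log-concave at fixed $\epsilon$, where we do not obtain a factor $1+o(1)$.

Averaging over the symmetry group appears in their proof. Linearizing the privacy loss through the score, and then using a Cramér–Rao bound, appears in Dong, Su and Zhang (2021). An infinitesimal form of pure privacy was used by Koufogiannis, Han and Pappas (2015) to prove optimality results for Laplace noise.

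Sorted Laplace noise is a $K$-norm mechanism in the sense of Hardt and Talwar (2010), although its norm is generally not the sensitivity norm. It includes the $\ell_\infty$ mechanism of Steinke and Ullman (2016). Joseph and Yu (2024) give samplers for particular $K$-norm mechanisms, and Joseph, Kulesza and Yu (2025) calibrate the Euclidean one for $\delta>0$. Zhang, Ould Haye and Zhao (2026) optimize the shape within the Subbotin family. Truncated Laplace noise, the competitor in Theorem 7(a), was analyzed by Geng et al. (2020).

The norm (1) is the sorted $\ell_1$ norm of Bogdan et al. (2015), and the corresponding density was studied as a prior by Sepehri (2016). Its independent gaps extend Rényi's representation of exponential order statistics. The proof of Lemma 1(b) adapts the tangent bound for covariograms familiar from convex geometry (see Gardner and Zhang, 1998), and we claim no novelty for that lemma. The stopping argument in Lemma 8 is that of Hoffmann-Jørgensen (1974). We know of no earlier version of Lemma 2(a,b), or of the optimality of sorted Laplace noise.

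## 6 SUMMARY AND DISCUSSION

For symmetric sensitivity norms in high dimension, with $\epsilon$ bounded and $\delta$ small, the search over all log-concave noises reduces to the program (6). The resulting noise has a closed-form error and a linear-time sampler. The search has bounded value: it gains at most a factor $C^*+o(1)$ over one fixed scale family.

Three questions remain. The best factor in Theorem 5(a) exceeds 1 by an amount between orders $1/n$ and $1/\sqrt n$, and we do not know its true order. We have not shown that (6) can be solved efficiently for every $K$. Finally, we do not know whether Theorem 5(b) holds without log-concavity. Some restriction is needed in low dimension, since for $n=1$ staircase noise beats Laplace noise by an unbounded factor as $\epsilon\to\infty$ (Geng and Viswanath, 2016).

## References

- B. Balle and Y.-X. Wang (2018). Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. arXiv:1805.06530.
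- M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.
- J. Dong, W. Su and L. Zhang (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- R. Gardner and G. Zhang (1998). Affine inequalities and radial mean bodies. *Amer. J. Math.* 120.
- Q. Geng, W. Ding, R. Guo and S. Kumar (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*.
- Q. Geng and P. Viswanath (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory* 62.
- M. Hardt and K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- J. Hoffmann-Jørgensen (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52.
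- M. Joseph, A. Kulesza and A. Yu (2025). Approximate differential privacy of the $\ell_2$ mechanism. arXiv:2502.15929.
- M. Joseph and A. Yu (2024). Some constructions of private, efficient, and optimal $K$-norm and elliptic Gaussian noise. arXiv:2309.15790.
- F. Koufogiannis, S. Han and G. Pappas (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.
- A. Sepehri (2016). The Bayesian SLOPE. arXiv preprint.
- T. Steinke and J. Ullman (2016). Between pure and approximate differential privacy. arXiv:1501.06095.
- S. Vinterbo (2022). Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393, updated version.
- Y. Wei, A. Bienstock and A. Polychroniadou (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
- X. Zhang, M. Ould Haye and Y. Zhao (2026). Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138.

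## A POSTPONED PROOFS

### A.1 Known results and elementary facts

We use the following classical results.

- *Prékopa's theorem.* Integrating a log-concave function over some of its variables gives a log-concave function.
- *Chebyshev's sum inequality.* For a nondecreasing and a nonincreasing sequence, the mean of the products is at most the product of the means.
- *Hoeffding and Berry–Esseen.* Let $T=\sum t_ia_i$ with independent uniform signs $t_i$, and let $\sigma^2=\sum a_i^2>0$. For $y\ge0$,
$$1-\Phi(y/\sigma)-\max_i|a_i|/\sigma\le\Pr(T>y)\le e^{-y^2/(2\sigma^2)},$$
where $\Phi$ is the standard normal distribution function.

Directly from its definition, $\gamma_X(\epsilon,v)$ is convex in $v$ and nonincreasing in $\epsilon$. It does not increase when an independent vector is added to $X$, and
$$\gamma_{cX}(\epsilon,v)=\gamma_X(c\epsilon,v)/c.\tag{7}$$
The value $P_K$ is nonincreasing in both arguments, and $P_K(c\epsilon,c\gamma)=P_K(\epsilon,\gamma)/c^2$. In particular,
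$$P_K(\epsilon,\gamma/c)\le c^2P_K(\epsilon,\gamma)\qquad(c\ge1).\tag{8}$$

For weight vectors $w'$ and $w$,
$$H'_k\le H_k\text{ for all }k\quad\Longrightarrow\quad\Gamma_{w'}\le\Gamma_w.\tag{9}$$
Indeed, (1) compares the support functions of the convex hulls of $\mathcal Gw'$ and $\mathcal Gw$, and shows that $w'$ lies in the latter. The function $w\mapsto\Gamma_w(\epsilon,v)$ is convex and $\mathcal G$-invariant on $\mathbb R^n$, which gives (9).

Finally, put $u_k:=k/H_k$ and $\bar u_l:=l^{-1}\sum_{k\le l}u_k$. Both sequences are nondecreasing, and (2) becomes
$$M(w)=\frac2n\sum_lu_l\bar u_l.\tag{10}$$

### A.2 Proofs from Section 3.1

**Proof of Lemma 1.** (a) For a test function $g$, let $\varphi(t)=\mathrm Eg(X+tv)$. Translates of $g$ are test functions, so $\varphi'\le\epsilon\varphi+\delta_-$. Integrating gives $\varphi(1)\le e^\epsilon\varphi(0)+\delta$. Now approximate $1_A$ by test functions in $L^1$ of the sum of the laws of $X$ and $X+v$.

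(b) Let $f$ be the density of $X$, and put
$$J(t):=\int\min\{f(x-tv),\,e^{t\epsilon}f(x)\}\,dx.$$
The integrand is log-concave in $(x,t)$, so $J$ is log-concave. We have $J(0)=1$, and (3) gives $J(1)\ge1-\delta$. Hence, for $0\le t\le1$ and every test function $g$,
$$\mathrm Eg(X+tv)-e^{t\epsilon}\mathrm Eg(X)\le1-J(t)\le1-(1-\delta)^t.$$
Divide by $t$ and let $t\downarrow0$. ∎

### A.3 Proofs from Section 3.2

**Proof of Lemma 2.** (a) The case $j=p$ is trivial, so let $j<p$. We integrate by parts against a vector field that has at most $p$ nonzero coordinates. We ignore the null set where the numbers $|x_i|$ are not distinct and positive.

For each $i$, sort the $n$ numbers $0$ and $|x_m|$, $m\ne i$, in decreasing order. Let $\alpha_i$ be the $j$-th and $\beta_i$ the $p$-th. Neither depends on $x_i$. Define
$$\phi_i(x):=\operatorname{sign}(x_i)\min\Big\{1,\frac{(|x_i|-\beta_i)_+}{\alpha_i-\beta_i}\Big\}.$$
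This is a Lipschitz function of $x_i$, with
$$\partial_i\phi_i=\frac{1\{\beta_i<|x_i|<\alpha_i\}}{\alpha_i-\beta_i}.$$

Suppose $|x_i|=|x|_{(r)}$. Then $|x_i|>\beta_i$ exactly when $r\le p$, and $|x_i|<\alpha_i$ exactly when $r>j$. When both hold, $\alpha_i=|x|_{(j)}$ and $\beta_i=|x|_{(p+1)}$. So at most $p$ of the $\phi_i$ are nonzero, and
$$\sum_i\partial_i\phi_i(x)=\frac{p-j}{|x|_{(j)}-|x|_{(p+1)}}.$$

On almost every line parallel to the $i$-th axis, $f$ and $\partial_if$ are integrable, so $f$ vanishes at infinity. Integrating by parts on these lines gives $\mathrm E\,\partial_i\phi_i(X)=\mathrm E\,\phi_i(X)S_i$. Since $|\phi_i|\le1$,
$$\mathrm E\,\frac{p-j}{|X|_{(j)}-|X|_{(p+1)}}\le\mathrm E\sum_{k\le p}|S|_{(k)}=H_p.$$
Jensen's inequality for $y\mapsto1/y$ proves (a).

(b) Let $r_j:=\mathrm E|X|_{(j)}$. Partition $\{1,\dots,n\}$ into intervals, starting from the right, so that the interval with right endpoint $p$ has length $m=\lceil\sqrt p\,\rceil$. For $k$ in this interval, $H_p\le(p/k)H_k$ and $k/p\ge1-p^{-1/2}$. Therefore
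$$\frac{1-1/m}{H_p}\ge\frac{(1-p^{-1/2})^2}{H_k}\ge\frac{a_k}{H_k},\qquad a_k:=(1-k^{-1/2})^2.$$

Part (a) gives $r_{p-m+1}-r_{p+1}\ge(m-1)/H_p$ for a whole interval. It gives $r_j-r_{p+1}\ge(p-j)/H_p$ for the interval containing $j$. Telescoping down to $r_{n+1}=0$, each index $k>j$ contributes at least $a_k/H_k$. Thus
$$r_j\ge\sum_{k>j}a_k/H_k.$$

With $z=k^{-1/2}$ we have $(1-1/k)a_k=1-2z+2z^3-z^4\ge1-2z$. Also $a_l\ge1-2l^{-1/2}$, and both factors lie in $[0,1]$. Consequently,
$$\begin{aligned}
\mathrm E\|X\|_2^2\ge\sum_jr_j^2&\ge\sum_{k,l}\frac{(\min\{k,l\}-1)a_ka_l}{H_kH_l}\\
&\ge2\sum_{k\le l}\Big(1-\frac2{\sqrt k}-\frac2{\sqrt l}\Big)\frac{u_ku_l}l-\sum_l\frac{u_l^2}l.
\end{aligned}$$

Chebyshev's sum inequality gives $l^{-1}\sum_{k\le l}u_k/\sqrt k\le2\bar u_l/\sqrt l$. Since $H_k\le H_l$ for $k\le l$, we have $\bar u_l\ge u_l(l+1)/(2l)$, and so $u_l^2/l\le u_l\bar u_l/\sqrt l$. Hence
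$$\mathrm E\|X\|_2^2\ge2\sum_lu_l\bar u_l\Big(1-\frac{13}{2\sqrt l}\Big).$$
The sequence $u_l\bar u_l$ is nondecreasing. A second use of Chebyshev's inequality, together with $\sum_{l\le n}l^{-1/2}\le2\sqrt n-1$ and (10), proves (b).

(c) Let $b^2=3\operatorname{MSE}(X)$. Let $\phi$ be the odd function with $\phi'(y)=\frac3{2b}(1-y^2/b^2)_+$, so that $|\phi|\le1$. Then
$$H_n\ge\sum_i\mathrm E\,\phi(X_i)S_i=\sum_i\mathrm E\,\phi'(X_i)\ge\frac{3n}{2b}\Big(1-\frac13\Big)=\frac nb.\qquad∎$$

**Proof of Lemma 3.** Add independent $N(0,\eta^2I)$ noise to $X$. The sum $X_\eta$ is regular, has MSE equal to $\operatorname{MSE}(X)+\eta^2$, and satisfies $\gamma_{X_\eta}\le\gamma_X$.

Let $S^\downarrow$ be the vector of sorted absolute values of its score, and put $w=\mathrm ES^\downarrow$. By (4) and Jensen's inequality,
$$\frac1{|\mathcal G|}\sum_{U\in\mathcal G}\gamma_{X_\eta}(\epsilon,Uv)=\mathrm E\,\Gamma_{S^\downarrow}(\epsilon,v)\ge\Gamma_w(\epsilon,v).$$
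So (5) holds. If $\kappa_n<6$, Lemma 2(b) gives $M(w)\le\kappa_n\operatorname{MSE}(X)$ for small $\eta$, because of the spare term $6/n$.

For any $n$, Lemma 2(c) gives $H_k\ge kH_n/n\ge k/b_\eta$, where $b_\eta^2=3\operatorname{MSE}(X_\eta)$. By (9), the equal weights $1/b_\eta$ satisfy (5). Letting $\eta\to0$ proves the last assertion, since Laplace noise of scale $b$ has variance $2b^2$. This also settles the case $\kappa_n=6$. ∎

### A.4 Proofs from Section 3.3

Two more lemmas are needed. The first shows that a constant factor in a small $\delta$ has little effect on the optimum.

**Lemma 8.** Fix $\Lambda\ge1$. As $n\to\infty$ and $\theta\to0$, uniformly over symmetric balls $K$,
$$P_K(1,\theta/\Lambda)\le(1+o(1))P_K(1,\theta).$$

**Proof.** Fix $\eta\in(0,1)$, and let $w$ be feasible for $P_K(1,\theta)$.

*Flattening the largest weights.* Obtain $w'$ by replacing the first $\lceil\eta n\rceil$ weights by their average. By (9), $w'$ is feasible. The sequences $u'_k$ and $u_k$ lie in $[0,u_n]$ and differ only for $k<\eta n$. So $\bar u'_l-\bar u_l\le u_n\min\{1,\eta n/l\}$, and (10) gives
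$$M(w')-M(w)\le2u_n^2\eta\big(2+\log\tfrac1\eta\big)\le6\eta\big(2+\log\tfrac1\eta\big)M(w).\tag{11}$$
The last step is Lemma 2(c) applied to $Z_w$.

Fix $v\in K$. The variable $\langle Uw',v\rangle$ is distributed as
$$W=\sum_it_i\xi_ia_i,\qquad a_i:=w'_1|v|_{(i)}.$$
Here the $t_i$ are independent uniform signs, and $\xi$ is an independent uniform permutation of $w'/w'_1$. All $\xi_i$ lie in $[0,1]$, and at least $\eta n$ of them equal 1. Feasibility says that $\mathrm E(W-1)_+\le\theta$.

*Constants.* Define $\sigma_0>0$ by $2e^{-\eta^2/(2\sigma_0^2)}=1/\Lambda$. Choose an integer $N\ge2/\eta$ so large that
$$c_0:=1-\Phi\Big(\frac2{\eta\sigma_0}\Big)-\frac2{N\sigma_0}>0.$$
Assume that $n\ge2N/\eta$ and $\theta<\min\{c_0,\eta(\eta/4)^N\}$. These thresholds depend only on $\eta$ and $\Lambda$.

*The largest coefficients.* With probability at least $(\eta/4)^N$, we have $t_i=\xi_i=1$ for all $i\le N$. Given this event, $W$ has mean $\sum_{i\le N}a_i$. Jensen's inequality therefore gives $\sum_{i\le N}a_i\le1+\eta$. In particular, $a_i\le2/N\le\eta$ for $i>N$.

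*The other coefficients.* Let $T=\sum_{i>N}t_ia_i$. Conditioning on $(t_i)_{i>N}$ and using $\mathrm E\xi_i\ge\eta$ gives $\mathrm E(\eta T-1)_+\le\theta$. Thus $\Pr(T>2/\eta)\le\theta<c_0$. By the Berry–Esseen bound, this forces $\sum_{i>N}a_i^2\le\sigma_0^2$.

*The tail.* Condition on $\xi$, and let $x\ge1+\eta$. Consider the event that some partial sum of $W$ exceeds $x$. By symmetry of the terms after the first crossing, its probability is at most $2\Pr(W>x\mid\xi)$.

The first crossing occurs after step $N$, so it overshoots by at most $\eta$. For $W$ to exceed $x+2\eta$, the later terms must then sum to more than $\eta$. Applying Hoeffding's bound and averaging over $\xi$ gives
$$\Pr(W>x+2\eta)\le2e^{-\eta^2/(2\sigma_0^2)}\Pr(W>x)=\Pr(W>x)/\Lambda.$$

Integrating over $x\ge1+\eta$ yields $\mathrm E(W-1-3\eta)_+\le\theta/\Lambda$. Hence $w'/(1+3\eta)$ is feasible for $P_K(1,\theta/\Lambda)$, with objective value $(1+3\eta)^2M(w')$. Since $\eta$ was arbitrary, (11) completes the proof. ∎

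The second lemma substitutes for Lemma 1(b) when the noise is not log-concave. Let
$$Q:=\inf\{\operatorname{MSE}(Y):\ \gamma_Y(\epsilon,v)\le\delta\text{ for all }v\in K\}.$$
This is finite, since Laplace noise of large scale is feasible.

**Lemma 9.** With $\tau:=\epsilon+\delta$, we have $\mathrm{OPT}\ge(1-11\sqrt\tau)\,Q$.

**Proof.** We may assume that $\tau\le1$ and $Q>0$. Let $X$ be private. Choose a feasible $Y$ with $\operatorname{MSE}(Y)\le2Q$. Translation does not change $\gamma_Y$, so we may take $Y$ centered. Put
$$X':=X+\eta Y_1+\eta Y_2,\qquad\eta:=\tau^{1/4},$$
where $Y_1,Y_2$ are independent copies of $Y$. Then $X'$ is private, and $\operatorname{MSE}(X')\le\operatorname{MSE}(X)+4\sqrt\tau\,Q$.

Fix $v\in K$ and a test function $g$. Let $g_1(x)=\mathrm Eg(x+\eta Y_1)$ and $g_2(x)=\mathrm Eg_1(x+\eta Y_2)$. Put $\alpha=\epsilon/\eta$ and $\beta=\delta/\eta$. Applying (7) to $\pm v$ gives
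$$|\partial_vg_i|\le\alpha g_i+\beta\qquad(i=1,2).$$

The function $\chi:=\partial_vg_1+\alpha g_1+\beta$ satisfies $0\le\chi\le2(\alpha g_1+\beta)$, so $\chi/(2\alpha+2\beta)$ is a test function. Smoothing it by $\eta Y_2$ gives in the same way
$$|\partial_v^2g_2+\alpha\partial_vg_2|\le2\alpha(\alpha g_2+\beta)+2\beta(\alpha+\beta).$$
Therefore
$$|\partial_v^2g_2|\le5(\alpha+\beta)(\alpha g_2+\beta)=5\sqrt\tau\,(\epsilon g_2+\delta).$$

Let $\varphi(t)=\mathrm Eg(X'+tv)=\mathrm Eg_2(X+tv)$. For $t\in[0,1]$, privacy gives $\varphi(t)\le e^\epsilon\varphi(0)+\delta$. It follows that both $\epsilon\varphi(t)+\delta$ and $\varphi(1)-\varphi(0)$ are at most $e^\epsilon(\epsilon\varphi(0)+\delta)$. Taylor's formula yields
$$\varphi'(0)\le\varphi(1)-\varphi(0)+\tfrac12\max_{[0,1]}|\varphi''|\le c\,(\epsilon\varphi(0)+\delta),\qquad c:=e^\epsilon\big(1+\tfrac52\sqrt\tau\big).$$

By (7), $cX'$ is feasible for $Q$. Hence $\operatorname{MSE}(X)\ge(c^{-2}-4\sqrt\tau)Q$, and $c^{-2}\ge1-7\sqrt\tau$. ∎

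**Proof of Theorem 5.** Part (a) follows from Lemmas 1 and 3.

For (b), it suffices to show that $P_K(\epsilon,\delta_-)/P_K(\epsilon,\delta_+)\to1$. This ratio is 1 when $\delta=0$, so assume $\delta>0$. By passing to subsequences, we may assume that $\epsilon$ converges. If $\epsilon\to0$, then $\delta_+/\delta_-\to1$ and (8) applies. Otherwise $\delta_+/\epsilon\to0$ and $\delta_+/\delta_-$ is bounded. After rescaling the first argument to 1, Lemma 8 applies.

For (c), Lemma 3 and (8) give
$$Q\ge\kappa_n^{-1}P_K(\epsilon,\delta)\ge\kappa_n^{-1}e^{-2\epsilon}P_K(\epsilon,\delta_-).$$
The claim is trivial if $11\sqrt\tau\ge1$, and otherwise follows from Lemma 9. ∎

### A.5 Proofs from Section 4

**Proof of Theorem 6.** Let $Y$ be feasible for $Q$. By Lemma 3, Laplace noise with variance $6\operatorname{MSE}(Y)$ is feasible too. Multiplied by $\lambda_\epsilon$, it is private by (7) and Lemma 1(a). So $\rho(L)\le6e^{2\epsilon}Q$, and Lemma 9 gives $R(L)\le6$.

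Conversely, take the $\ell_1$ ball and $\epsilon=0$. By Lemma 1(b), private Laplace noise has scale at least $1/(2\delta_+)$, so $\rho(L)\ge1/(2\delta_+^2)$. The uniform noise of Remark 3 gives $\mathrm{OPT}\le1/(12\delta^2)$. Let $\delta\to0$. ∎

**Proof of Theorem 7.** (a) Fix $a,b>0$, and write $V_{a,b}$ for the value of $V$ at $x\mapsto a+bx$. Let $T$ have independent coordinates with the log-concave density
$$\tfrac12(a+b)e^{-b|s|}\quad\text{on }|s|\le b^{-1}\log(1+b/a).$$
The tail $G(s)=\Pr(|T_1|>s)$ satisfies $-G'=a+bG$ on the support, so $\operatorname{MSE}(T)=V_{a,b}$.

The density equals $a/2$ at its endpoints, and integration by parts gives $\gamma_T(b,\pm e_i)\le a/2$. By convexity, the same bound holds on the whole $\ell_1$ ball. By (7) and Lemma 1(a), $T/t$ is private for that ball with parameters
$$(\epsilon_t,\delta_t)=\Big(tb,\ \frac a{2b}(e^{tb}-1)\Big).$$

Normalize $\operatorname{MSE}(Y)=1$. Suppose that, for the $\ell_1$ ball and all sufficiently small privacy parameters, $\rho(Y)$ is less than $C$ times the MSE of every private i.i.d. log-concave noise. We must show that $C\ge C^*$.

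Put $D=\sqrt{CV_{a,b}}$. For small $t$, some $c_tY$ with $c_t\le D/t$ is $(\epsilon_t,\delta_t)$-private. Using the shifts $\pm(tc_t/D)e_i$, we get for every test function $g$
$$\mathrm Eg(Y\pm te_i/D)\le e^{tb}\,\mathrm Eg(Y)+\delta_t.$$
Differentiating at $t=0$ gives $\gamma_Y(Db,\pm e_i)\le Da/2$.

This bound also holds for $Y':=Y+N(0,\eta^2I)$, whose coordinates have continuous positive densities. Let $F(s)=n^{-1}\sum_i\Pr(|Y'_i|>s)$. Taking test functions that approach the indicators of $\{\pm x_i>s\}$, and summing, gives
$$-F'(s)\le\sqrt{CV_{a,b}}\,(a+bF(s))\qquad(s>0).$$

The infimum over $a,b$ yields $-F'\le\sqrt C\,h^*(F)$. Hence
$$s\ge C^{-1/2}\int_{F(s)}^1\frac{dx}{h^*(x)}.$$
Squaring and integrating against $-dF$ gives $1+\eta^2\ge C^*/C$. Let $\eta\to0$.

(b), (c) We first compare $M$ with $V$. Let $h\in\mathcal H$, and let $w$ have partial sums $H_k=nh(k/n)$. The function $u(x):=x/h(x)$ and its running mean $\bar u(y):=y^{-1}\int_0^yu$ are nondecreasing and at most $u(1)$. Also $V(h)=2\int_0^1u\bar u$.

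We have $u_l=u(l/n)$ and $0\le\bar u_l-\bar u(l/n)\le u(1)/l$. Comparing (10) with the right Riemann sum of $u\bar u$ gives
$$V(h)\le M(w)\le V(h)+\frac{2(2+\log n)}{n\,h(1)^2}.\tag{12}$$
In particular, $M(w^*)\le C^*+6(2+\log n)/n$.

Now let $w$ be any weight vector, and let $h\in\mathcal H$ interpolate linearly between the origin and the points $(k/n,H_k/n)$. The definition of $h^*$ and (12) give
$$H_k^*\le H_k\sqrt{V(h)}\le H_k\sqrt{M(w)}.$$
By (9), the vector $w^*/\sqrt{M(w)}$ is feasible in (6) whenever $w$ is. Its objective value is $M(w^*)M(w)$. Thus, for all $K,\epsilon,\delta$,
$$\rho(Z_{w^*})\le M(w^*)\,P_K(\epsilon,\delta_-).$$
Part (b) now follows from Theorem 5(c), and part (c) from Theorem 5(b). ∎
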